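\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\T{\mathbb T}
\newcommand\Sph{\mathbb S}
\newcommand\E{\mathbb E}
\newcommand\RZ{\mathcal R}
\newcommand\ii{\mathrm i}
\newcommand\al\alpha
\newcommand\be\beta
\newcommand\de\delta
\newcommand\ep\varepsilon
\newcommand\ka\kappa
\newcommand\la\lambda
\newcommand\ph\varphi
\newcommand\rh\varrho
\newcommand\si\sigma
\newcommand\ze\zeta
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
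\newtheorem{problem}[thm]{Problem}

\title{Subsampling real zero polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Schweighofer attached pseudo-moments to every real zero polynomial. For a product of linear polynomials, they are the moments of a point configuration, and a small sample of the points reproduces them approximately. We ask whether an arbitrary real zero polynomial can be subsampled, although it may have no factors to choose from, and we show that it can.

A real zero polynomial of any degree in $n$ variables can be replaced by one of degree $O(n^2\ep^{-2}\log(n/\ep))$ whose eigenvalues have in every direction the same distribution, up to $\ep$ times the spectral radius. If the rigidly convex set contains the unit ball, then the normalized pseudo-moments up to degree $K$, contracted by a factor $1-\eta$ towards a fixed center, are realized \emph{exactly} in degree $O(n(K/\eta)^{3/2}\log(K/\eta))$.

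The new polynomial comes from a $\bar\partial$-equation on the Lie ball. For smooth statistics and $n\ge13$, its worst-case error decays faster than that of the best genuine sample. No polynomial bound holds if the new polynomial has to be a determinant.
\end{abstract}

\maketitle
\tableofcontents

\section{By way of introduction}

In \cite{sch}, Schweighofer associates to a real zero polynomial $p$ of degree at most $D$ a linear form $L_{p,D}$ on the polynomial ring, and builds a spectrahedral relaxation from it (see also \cite{ss}). If $p=\prod_{i=1}^D(1+b_i^Tx)$, then $L_{p,D}$ is summation over the points $b_1,\ldots,b_D$. In general there are no points and not even a measure \cite[Example 2.12]{ss}, and the values of $L_{p,D}$ are called pseudo-moments. Nevertheless, Schweighofer observes that two operations on point configurations, rotation and translation, make sense for pseudo-moments \cite[Propositions 3.8 and 3.14]{sch}.

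This article is about a third operation, which changes the degree: throwing away most of the points. Every configuration in $\R^n$ has a sample of $O(n/\ep^2)$ points that gives each half space the right share up to $\ep$ \cite{vc,tal}. Its moments up to degree $K$ are those of $\binom{n+K}K$ weighted points \cite{tch}. Neither bound involves $D$. \emph{Can a real zero polynomial of huge degree likewise be replaced by one of small degree that has almost the same normalized pseudo-moments?}

The usual tools do not give this. An irreducible polynomial has no factors to sample. Renegar derivatives \cite{ren} lower the degree from $D$ to $d$, but they multiply the variance of the eigenvalues by $\frac{d-1}{D-1}$. The hyperbolic Kadison--Singer theorems \cite{bra,zz} select among vectors in a hyperbolicity cone and keep the polynomial. For determinants, one might try to shrink the matrices. For two matrices, Hein\"avaara \cite{hei} reduces all Schatten norms of real linear combinations to the commutative case, but not the eigenvalue distributions. For many matrices, Regev and Vidick \cite{rv} show that an accurate dimension reduction for the trace norm can require exponential size. We know of no earlier degree bound, in terms of $n$ and the accuracy only, for general real zero polynomials.

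Our main results answer the question positively. Suppose first that the rigidly convex set of $p$ contains the unit ball. There is a fixed linear form $\Omega$, coming from the arcsine law, such that for each $d\ge cn(K/\eta)^{3/2}\log(K/\eta)$ some real zero polynomial $q$ of degree at most $d$ satisfies
\[\frac1dL_{q,d}(f)=(1-\eta)\frac1DL_{p,D}(f)+\eta\,\Omega(f)\qquad\text{whenever }\deg f\le K.\]
This is Theorem \ref{exact}. Here $c$ is an absolute constant, so the degree is linear in $n$. For comparison, a parameter count shows that generic moments up to degree $K$ need at least $\binom{n+K}K/(n+1)$ points.

Degree $O(n\ep^{-2}\log(1/\ep))$ suffices to reproduce the whole eigenvalue distribution of every unit vector up to $\ep$ in the Wasserstein distance. For twice differentiable statistics, degree $O(n\ep^{-3/2}\log(1/\ep))$ is enough (Theorem \ref{ball}). Without any hypothesis on $p$, we obtain degree $O(n^2\ep^{-2}\log(n/\ep))$, the error being relative to the spectral radius (Theorem \ref{general}).

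It is essential that $q$ may be an arbitrary real zero polynomial. For $n\ge13$, no product of linear polynomials achieves the exponent $3/2$, even if $p$ is such a product (Proposition \ref{lowerlinear}). Determinants can need exponential size, even if $p$ is a determinant (Proposition \ref{lowerdet}). We also show that the degree in Theorem \ref{general} must grow polynomially in $n$ and in $1/\ep$. We do not determine the best exponents.

All upper bounds follow from Theorem \ref{power}. Loosely speaking, it says that the fractional power $p^{k/D}$ becomes a real zero polynomial once its zeros are slightly blurred and a few zeros are added. On every line through the origin, the counting function of the eigenvalues is then off by at most one.

The proof borrows several classical ideas. In one variable, exponentiating a multiple of a logarithmic potential is Chebyshev's way to find quadrature formulas with equal weights \cite{gau}. Passing from a polynomial without zeros in the disc to a real-rooted one underlies the Bernstein--Szeg\H o polynomials \cite[\S2.6]{sze}, and Rudin uses a similar reflection on the polydisc \cite[Chapter 5]{rud}. Duval and Sibony \cite{ds} and Guedj \cite{gue} use H\"ormander's estimate to approximate currents by divisors that avoid a given compact set. We combine these ideas on the Lie ball, where the reflection preserves the total degree. The exponent $3/2$ comes from blurring with the harmonic measure of an annulus.

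\subsection{Numbers and vectors}
We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$, and $\ii$ is the imaginary unit. Throughout, $n\in\N$ is the number of variables. The Euclidean norm on $\R^n$ and $\C^n$ is $\|\cdot\|$. The unit sphere of $\R^n$ is $\Sph$, and $u_1,\ldots,u_n$ are the standard unit vectors. For $w\in\C^n$, the expression $w^Tw=w_1^2+\ldots+w_n^2$ involves no conjugation. The letter $c$ denotes positive absolute constants that may differ from one statement to the next.

\subsection{Polynomials}
Let $x=(x_1,\ldots,x_n)$. A \emph{form} is a homogeneous polynomial. If $Q$ is a polynomial or a power series, then $Q_j$ is its homogeneous part of degree $j$. The Chebyshev polynomial $T_\ell$ is given by $2T_\ell(\frac12(\ze+\ze^{-1}))=\ze^\ell+\ze^{-\ell}$. For $\la\in[-1,1]$ and $|\ze|<1$, we have
\begin{equation}\label{cheb}
\log(1-2\la\ze+\ze^2)=-2\sum_{\ell=1}^\infty\frac{T_\ell(\la)}\ell\ze^\ell.
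\end{equation}

\subsection{Measures}
We abbreviate $\int f\,d\mu$ by $\mu(f)$. The \emph{Wasserstein distance} of compactly supported probability measures on $\R$ is
\[W(\mu,\mu'):=\sup_{f\text{ $1$-Lipschitz}}|\mu(f)-\mu'(f)|=\int_\R|\mu([t,\infty))-\mu'([t,\infty))|\,dt.\]
The \emph{arcsine law} $\omega$ is the distribution of $\cos\theta$ for $\theta$ uniform in $[0,\pi]$. Thus $\omega(T_\ell)=0$ for $\ell\in\N$. A measure $\nu$ on $\T:=\R/2\pi\Z$ is \emph{symmetric} if it is invariant under $\be\mapsto-\be$. Its Fourier coefficients $\hat\nu(\ell):=\int e^{\ii\ell\be}d\nu(\be)$ are then real.

\subsection{Plurisubharmonic functions}
We write \emph{psh} for plurisubharmonic. The logarithm of a norm on the complex vector space $\C^n$ is psh, and so is $\log|P|$ for a non-zero polynomial $P$. If $\ph$ is psh on $\C^n$ and $\nu$ is a probability measure on $\T$, then $w\mapsto\int\ph(e^{\ii\be}w)\,d\nu(\be)$ is psh. Integrals over $\C^n$ refer to the Lebesgue measure.

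\section{Real zero polynomials and pseudo-moments}

\subsection{Definition and examples}

\begin{df}
A polynomial $p\in\R[x]$ is a \emph{real zero polynomial} if $p(0)\ne0$ and $p(ta)\in\R[t]$ has only real roots for each $a\in\R^n$. We always normalize $p(0)=1$. Given a \emph{virtual degree} $d\in\N$ with $d\ge\deg p$, write
\[p(ta)=\prod_{i=1}^d(1+\la_it).\]
The real numbers $\la_1,\ldots,\la_d$, some of which may be zero, are the \emph{eigenvalues} of $a$. We call
\[\mu_{p,d}^a:=\frac1d\sum_{i=1}^d\de_{\la_i}\qquad\text{and}\qquad\|a\|_p:=\max_i|\la_i|\]
the \emph{eigenvalue distribution} and the \emph{spectral radius} of $a$.
\end{df}

\begin{df}
Let $\RZ_d$ be the set of real zero polynomials $p\in\R[x]$ of degree at most $d$ such that $\|s\|_p\le1$ for all $s\in\Sph$.
\end{df}

The last condition says that the unit ball lies in the rigidly convex set
\[C(p)=\{a\in\R^n\mid p(ta)\ne0\text{ for all }t\in[0,1)\}.\]

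\begin{ex}
\begin{enumerate}[(a)]
\item For $p=\prod_{i=1}^d(1+b_i^Tx)$, the eigenvalues of $a$ are the $a^Tb_i$. The measures $\mu_{p,d}^a$ are thus the one-dimensional projections of the configuration $b_1,\ldots,b_d$.
\item For $p=\det(I_d+\sum_ix_iA_i)$ with hermitian $A_i\in\C^{d\times d}$, the eigenvalues of $a$ are those of $\sum_ia_iA_i$.
\item For $p=1-x^Tx$ and $d=2$, they are $\pm\|a\|$.
\end{enumerate}
\end{ex}

\subsection{The linear form and the eigenvalues}

\begin{df}[{\cite[Definition 3.4]{sch}}]\label{dfL}
Let $p$ be a real zero polynomial of degree at most $d$. The linear form $L_{p,d}$ on $\R[x]$ is determined by $L_{p,d}(1)=d$ and
\[-\log p(-x)=\sum_{\al\in\N_0^n\setminus\{0\}}\frac1{|\al|}\binom{|\al|}\al L_{p,d}(x^\al)x^\al.\]
Its values on monomials are the \emph{pseudo-moments} of $p$.
\end{df}

\begin{rem}\label{ridge}
For a linear form $L$ on $\R[x]$, we have $L((a^Tx)^\ell)=\sum_{|\al|=\ell}\binom\ell\al L(x^\al)a^\al$. So prescribing $L$ on the forms of degree $\ell$ is the same as prescribing the form $a\mapsto L((a^Tx)^\ell)$. Substituting $ta$ for $x$ in Definition \ref{dfL} and comparing coefficients gives
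\[\frac1dL_{p,d}(f(a^Tx))=\mu_{p,d}^a(f)\qquad(f\in\R[t],\ a\in\R^n),\]
compare \cite[Proposition 2.16]{ss}.
\end{rem}

Since the odd moments of $\omega$ vanish, this remark justifies the next definition.

\begin{df}
Let $\Omega$ be the linear form on $\R[x]$ with $\Omega((a^Tx)^\ell)=\omega(t^\ell)\|a\|^\ell$ for all $a\in\R^n$ and $\ell\in\N_0$.
\end{df}

\subsection{The Helton--Vinnikov theorem}

The following is \cite[Theorem 2.2]{hv}, applied to the polynomial $p(ya+zb)$ in $y$ and $z$, with the matrices padded by zeros. It is not needed before Subsection \ref{subs:general}.

\begin{thm}[Helton and Vinnikov]\label{hvthm}
Let $p$ be a real zero polynomial of degree at most $d$ and $a,b\in\R^n$. There are symmetric $A,B\in\R^{d\times d}$ such that, for all $y,z\in\R$, the eigenvalues of $ya+zb$ are those of $yA+zB$.
\end{thm}

\begin{rem}\label{seminorm}
It follows that $\|\cdot\|_p$ is a seminorm. If $\|b\|_p=0$, then $B=0$ and hence $p(a+b)=p(a)$ for all $a$.
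\end{rem}

\section{The construction}

\subsection{The Lie ball}

The following norm is classical \cite{mor}. Its open unit ball is the Lie ball.

\begin{df}
The \emph{Lie norm} of $w\in\C^n$ is
\[N(w):=\inf\Big\{\sum_i|\ze_i|\ \Big|\ w=\sum_i\ze_is_i,\ \ze_i\in\C,\ s_i\in\Sph\Big\},\]
where the sums are finite.
\end{df}

This is a norm on the complex vector space $\C^n$, and it is invariant under conjugation. It satisfies $N(\ze s)=|\ze|$ for $s\in\Sph$ and
\[\|w\|\le N(w)\le\|\re w\|+\|\im w\|\le\sqrt2\,\|w\|.\]

\begin{lem}\label{lie}
If $f$ is a form of degree $\ell$, then $|f(w)|\le N(w)^\ell\max_\Sph|f|$ for all $w\in\C^n$.
\end{lem}

\begin{proof}
After multiplying $w$ by a unimodular scalar, we have $w^Tw\ge0$. If now $w$ is real, we are done. Otherwise $w=\al s+\ii\be s'$ with orthonormal $s,s'\in\R^n$ and $\al\ge\be>0$. The linear function $z\mapsto(s-\ii s')^Tz$ has modulus at most $1$ on $\Sph$ and takes the value $R:=\al+\be$ at $w$. Hence $R\le N(w)$. The linear map
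\[(\xi,\xi')\mapsto\frac\xi2(s+\ii s')+\frac{\xi'}2(s-\ii s')\]
sends $(\al+\be,\al-\be)$ to $w$. It sends $(Re^{\ii(\theta+\theta')},Re^{\ii(\theta-\theta')})$ to $Re^{\ii\theta}(s\cos\theta'-s'\sin\theta')$. The maximum principle on the bidisc of radius $R$ gives $|f(w)|\le R^\ell\max_\Sph|f|$.
\end{proof}

We measure growth on $\C^n$ by means of
\[\rh(w):=1+\|w\|+|w^Tw|.\]
Note that $\rh(e^{\ii\be}w)=\rh(w)$ and that $\rh(w+z)\le3\rh(w)$ if $\|z\|\le1$.

\begin{df}
Let $h\in\N$. A polynomial $Q\in\C[w_1,\ldots,w_n]$ has \emph{height at most $h$} if $\deg Q\le2h$ and $(w^Tw)^{j-h}$ divides $Q_j$ for all $j>h$.
\end{df}

\begin{lem}\label{height}
An entire function $Q$ on $\C^n$ with $\int|Q|^2\rh^{-2h}<\infty$ is a polynomial of height at most $h$.
\end{lem}

\begin{proof}
The mean value inequality on balls of radius $1$ gives $|Q|\le C\rh^h$ for some $C$. So $Q$ is a polynomial of degree at most $2h$. Since $Q_j(w)$ is the mean of $e^{-\ii j\be}Q(e^{\ii\be}w)$ over $\be\in\T$, also $|Q_j|\le C\rh^h$.

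Let $h<j\le2h$. If $\|w\|=1$ and $w^Tw\ne0$, then $t:=1/|w^Tw|\ge1$ satisfies $\rh(tw)=1+2t\le3t$. Therefore
\[|Q_j(w)|=t^{-j}|Q_j(tw)|\le3^hC\,|w^Tw|^{j-h}.\]
The function $Q_j/(w^Tw)^{j-h}$ is homogeneous of degree $2h-j\ge0$, so it is bounded on bounded subsets of its domain. By Riemann's extension theorem it is entire. Being homogeneous, it is a polynomial.
\end{proof}

\subsection{From real zero polynomials to the Lie ball and back}

\begin{pro}\label{forth}
Let $p\in\RZ_D$. There are real forms $G_\ell$ of degree $\ell\in\N$ and a psh function $\psi$ on $\C^n$ such that
\begin{enumerate}[(a)]
\item $G_\ell(s)=-\frac2\ell\mu_{p,D}^s(T_\ell)$ for $s\in\Sph$, and $|G_\ell|\le2N^\ell$ on $\C^n$,
\item $\psi=\re\sum_\ell G_\ell$ on $\{N<1\}$,
\item $\psi-\log\rh$ is bounded from above.
\end{enumerate}
\end{pro}

\begin{proof}
Consider the form $p^*:=x_0^Dp(x/x_0)$ and the real polynomial
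\[P(w):=p^*(1+w^Tw,-2w).\]
Then $P(0)=1$. Let $G_\ell$ be the homogeneous parts of the power series $\frac1D\log P$ and set $\psi:=\frac1D\log|P|$. Part (c) holds because $p^*$ has degree $D$. If $\la_1,\ldots,\la_D\in[-1,1]$ are the eigenvalues of $s\in\Sph$, then
\[P(\ze s)=\prod_{i=1}^D(1-2\la_i\ze+\ze^2).\]
So (a) follows from \eqref{cheb} and Lemma \ref{lie}. Hence $G:=\sum_\ell G_\ell$ is holomorphic on $\{N<1\}$. By the identity theorem, $e^{DG}=P$ there, which gives (b).
\end{proof}

\begin{pro}\label{back}
Let $Q$ be a real polynomial of height at most $h$ with $Q(0)=1$ and without zeros in $\{N\le1\}$. Let $d>h$ be an integer. Then there is $q\in\RZ_d$ such that each $s\in\Sph$ has pairwise distinct eigenvalues $\la_1,\ldots,\la_d$, which satisfy
\begin{equation}\label{reflect}
\prod_{j=1}^d(1-2\la_j\ze+\ze^2)=Q(\ze s)+\ze^{2d}Q(\ze^{-1}s)
\end{equation}
and
\begin{equation}\label{count}
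\Big|\#\{j\mid\la_j\ge\cos\theta\}-\frac{d\theta-\im\log Q(e^{\ii\theta}s)}\pi\Big|\le\frac12\qquad(\theta\in[0,\pi]).
\end{equation}
Here $\log Q$ is the branch on $\{N\le1\}$ that vanishes at the origin.
\end{pro}

\begin{proof}
As $T_\ell$ has the parity of $\ell$, the expression $T_\ell^*:=\|x\|^\ell T_\ell(x_0/\|x\|)$ is a form of degree $\ell$ in $(x_0,x)$. By the hypothesis on the height,
\[F:=\sum_{j\le d}Q_j(x)T_{d-j}^*+\sum_{j>d}\frac{Q_j(x)}{(x^Tx)^{j-d}}T_{j-d}^*\]
is a real form of degree $d$. For $s\in\Sph$, we have
\begin{equation}\label{Fs}
2\ze^dF\Big(\frac{\ze+\ze^{-1}}2,s\Big)=\sum_jQ_j(s)(\ze^j+\ze^{2d-j})=Q(\ze s)+\ze^{2d}Q(\ze^{-1}s).
\end{equation}
Letting $\ze\to0$ and using $\deg Q<2d$, we find $F(1,0)=2^{d-1}$. Set $q:=2^{1-d}F(1,-x)$.

Fix $s\in\Sph$ and put $\Theta(\theta):=d\theta-\im\log Q(e^{\ii\theta}s)$. By \eqref{Fs},
\[F(\cos\theta,s)=\re\big(e^{-\ii d\theta}Q(e^{\ii\theta}s)\big)=|Q(e^{\ii\theta}s)|\cos\Theta(\theta).\]
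Since $Q(ts)>0$ for $t\in[-1,1]$, we have $\Theta(0)=0$ and $\Theta(\pi)=d\pi$. So for $j=1,\ldots,d$ there is $\theta_j\in(0,\pi)$ with $\Theta(\theta_j)=(j-\frac12)\pi$. The numbers $\la_j:=\cos\theta_j$ are $d$ distinct roots of $F(x_0,s)$. Hence $F(x_0,s)=2^{d-1}\prod_j(x_0-\la_j)$ and $q(ts)=\prod_j(1+\la_jt)$. This proves $q\in\RZ_d$ and \eqref{reflect}.

There are no further roots. So on $[0,\pi]$, the function $\Theta$ takes the value $(j-\frac12)\pi$ only at $\theta_j$, and it avoids $-\frac\pi2$ and $(d+\frac12)\pi$. Consequently, $\theta_j\le\theta$ if and only if $(j-\frac12)\pi\le\Theta(\theta)$, and \eqref{count} follows.
\end{proof}

\subsection{Blurring}

We would like to apply Proposition \ref{back} to a polynomial close to $\exp(k\sum_\ell G_\ell)$. To find one, we need the exponent to extend holomorphically beyond the Lie ball, with its real part staying below a psh function of the right growth. A small blur achieves this. Let $0<\de\le\frac12$.

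\begin{lem}\label{annulus}
There is a symmetric probability measure $\si$ on $\T$ with $\hat\si(\ell)=1/\cosh(\de\ell)$ for $\ell\in\N_0$ such that every subharmonic function $u$ on $\C$ satisfies
\[2u(1)\le\int\big(u(e^{\de+\ii\be})+u(e^{-\de+\ii\be})\big)\,d\si(\be).\]
\end{lem}

\begin{proof}
The harmonic measure of the annulus $\{e^{-\de}<|\ze|<e^\de\}$ at the point $1$ is invariant under $\ze\mapsto\bar\ze$ and $\ze\mapsto1/\bar\ze$. On both boundary circles, it is therefore given by $\frac12\si$ for the same symmetric probability measure $\si$. This yields the inequality, with equality for harmonic $u$. Taking $u=\re\ze^\ell$ gives $1=\cosh(\de\ell)\hat\si(\ell)$.
\end{proof}

\begin{pro}\label{majorant}
Let $p\in\RZ_D$, let the $G_\ell$ be as in Proposition \ref{forth}, and let $\nu$ be a symmetric probability measure on $\T$. Then
\[H:=\sum_{\ell=1}^\infty\frac{\hat\nu(\ell)}{\cosh(\de\ell)}G_\ell\]
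is holomorphic on $\{N<e^\de\}$, and there is a psh function $\ph$ on $\C^n$ such that
\begin{enumerate}[(a)]
\item $\ph=\re H$ on $\{N<1\}$,
\item $\ph\ge\re H$ on $\{N<e^\de\}$,
\item $\ph-\log\rh$ is bounded from above.
\end{enumerate}
\end{pro}

\begin{proof}
The series converges locally uniformly because $|G_\ell|\le2N^\ell$. With $\psi$ from Proposition \ref{forth}, set
\[\ph_0(w):=\int\psi(e^{\ii\be}w)\,d\nu(\be)\qquad\text{and}\qquad\ph(w):=\int\ph_0(e^{\ii\be}w)\,d\si(\be).\]
These functions are psh and (c) is clear. Termwise integration gives (a) as well as $\ph_0=\re\sum_\ell\hat\nu(\ell)G_\ell$ on $\{N<1\}$. For $N(w)<1$, Lemma \ref{annulus} applied to $\ze\mapsto\ph_0(\ze w)$ now shows
\[\re H(e^\de w)+\re H(e^{-\de}w)=2\ph_0(w)\le\ph(e^\de w)+\ph(e^{-\de}w).\]
The terms at $e^{-\de}w$ cancel by (a). What remains is (b).
\end{proof}

\begin{df}\label{dfblur}
A \emph{$\de$-blur} is a symmetric probability measure $\ka$ on $\T$ such that
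\[\hat\ka(\ell)=\frac{e^{-\de^2\ell}}{\cosh(\de\ell)}\hat\nu(\ell)\qquad(\ell\in\N_0)\]
for some symmetric probability measure $\nu$ on $\T$. For a probability measure $\mu$ on $[-1,1]$, let $\mu\star\ka$ be the distribution of $\cos(\arccos\la+\be)$, where $\la$ and $\be$ are independent with distributions $\mu$ and $\ka$.
\end{df}

\begin{rem}\label{blurrem}
Every such $\nu$ gives rise to a $\de$-blur, namely the convolution of $\nu$, $\si$ and the Poisson kernel of radius $e^{-\de^2}$. By the symmetry of $\ka$, we have $(\mu\star\ka)(T_\ell)=\hat\ka(\ell)\mu(T_\ell)$.
\end{rem}

\subsection{Fractional powers}

We use the following case of \cite[Theorem 4.4.2]{hor}. For $g=\sum_jg_j\,d\bar w_j$, write $|g|^2=\sum_j|g_j|^2$. Derivatives are taken in the sense of distributions.

\begin{thm}[H\"ormander]\label{hormander}
Let $\Phi$ be psh on $\C^n$, and let $g$ be a $(0,1)$-form with $\bar\partial g=0$ and $\int|g|^2e^{-\Phi}<\infty$. Then there is a locally square integrable function $v$ with $\bar\partial v=g$ and
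\[\int|v|^2e^{-\Phi}(1+\|w\|^2)^{-2}\le\int|g|^2e^{-\Phi}.\]
\end{thm}

In the next theorem, note that the bound on $m$ involves neither $D$ nor $k$.

\begin{thm}\label{power}
Let $p\in\RZ_D$ and $0<\de\le\frac12$, and let $\ka$ be a $\de$-blur. Let $k>0$ be a real number and let $m,d\in\N$ satisfy
\[m\ge\frac{20n}\de\log\frac1\de\qquad\text{and}\qquad d\ge k+2m.\]
For $s\in\Sph$, consider the measure $\tau_s:=k\,(\mu_{p,D}^s\star\ka)+(d-k)\,\omega$ of mass $d$. Then there is $q\in\RZ_d$ such that the eigenvalues $\la_1,\ldots,\la_d$ of each $s\in\Sph$ are pairwise distinct and satisfy
\begin{enumerate}[(a)]
\item $\sum_{j=1}^df(\la_j)=\tau_s(f)$ for all $f\in\R[t]$ with $\deg f\le m-n$,
\item $|\#\{j\mid\la_j\ge t\}-\tau_s([t,1])|\le1$ for all $t\in[-1,1]$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $\nu$ as in Definition \ref{dfblur}, and then $H$ and $\ph$ as in Proposition \ref{majorant}. Put $r:=e^{-\de^2}$. Consider the psh function $\Phi:=2k\ph+2m\log N$ and the cutoff function
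\[\chi:=\min\Big\{1,\max\Big\{0,\frac2\de(1+\de-N)\Big\}\Big\}.\]
Since $1+\de<e^\de$, the function $\chi e^{kH}$ extends by zero to a Lipschitz function on $\C^n$. The form $g:=\bar\partial(\chi e^{kH})=e^{kH}\bar\partial\chi$ is $\bar\partial$-closed. It is supported in $\{1+\frac\de2\le N\le1+\de\}$, which lies in the Euclidean ball of radius $\frac32$. There we have $|\bar\partial\chi|=\frac12\|\nabla\chi\|\le\sqrt2/\de$ almost everywhere, and $|e^{kH}|\le e^{k\ph}$ by Proposition \ref{majorant}(b). Let $V$ be the volume of the Euclidean unit ball of $\C^n$. Theorem \ref{hormander} provides $v$ with $\bar\partial v=g$ and
\begin{equation}\label{L2}
J:=\int|v|^2e^{-\Phi}(1+\|w\|^2)^{-2}\le\frac2{\de^2}\Big(1+\frac\de2\Big)^{-2m}\Big(\frac32\Big)^{2n}V.
\end{equation}
After changing $v$ on a null set, $R:=\chi e^{kH}-v$ is entire. In particular, $v=e^{kH}-R$ is holomorphic on $\{N<1\}$.

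\smallskip
\textbf{Claim 1.} $R$ is a polynomial of height at most $h:=\lceil k\rceil+m+2$.

\smallskip
\textbf{Justification.} By Proposition \ref{majorant}(c) and $N\le\sqrt2\rh$, the function $e^\Phi(1+\|w\|^2)^2$ is at most a constant times $\rh^{2h}$. Hence $\int|v|^2\rh^{-2h}<\infty$. The same holds for $R$, and Lemma \ref{height} applies.

\smallskip
\textbf{Claim 2.} The Taylor series of $R$ and $e^{kH}$ at $0$ agree up to degree $m-n$.

\smallskip
\textbf{Justification.} By \eqref{L2}, the function $|v|^2\|w\|^{-2m}$ is integrable near $0$. The homogeneous parts of $v$ are orthogonal on every small sphere around $0$. So if $v_j\ne0$, then $t^{2j-2m+2n-1}$ is integrable near $t=0$, which means $j>m-n$.

\smallskip
\textbf{Claim 3.} $|Re^{-kH}-1|\le\frac12$ on $\{N\le r\}$.

\smallskip
\textbf{Justification.} Let $N(w)\le r$. Because $1-r\ge\frac78\de^2$, the Euclidean ball of radius $\de^2/2$ around $w$ lies in $\{N<1\}$. On that ball, $e^{-\Phi}\ge|e^{-kH}|^2$ by Proposition \ref{majorant}(a), and $(1+\|\cdot\|^2)^{-2}\ge\frac14$. The mean value inequality for the holomorphic function $ve^{-kH}$ gives
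\[|ve^{-kH}|(w)\le\Big(\frac{4J}{(\de^2/2)^{2n}V}\Big)^{1/2}\le\frac3\de\Big(\frac3{\de^2}\Big)^n\Big(1+\frac\de2\Big)^{-m}.\]
Now $3\le\de^{-2}$ and $\log(1+\frac\de2)\ge\frac25\de$. So the right hand side is at most $\de^{-7n}\de^{8n}\le\frac12$.

\smallskip
We now \textbf{conclude the proof}. Let $Q$ arise from $R(rw)$ by taking the real part of each coefficient, and put $Z(w):=kH(rw)$. The Taylor coefficients of $Z$ are real and $N(\bar w)=N(w)$. Hence the three claims show that $Q$ has height at most $h$, agrees with $e^Z$ up to degree $m-n$, and satisfies $|Qe^{-Z}-1|\le\frac12$ on $\{N\le1\}$. Moreover $m\ge27n$, so that $Q(0)=1$ and
\[2d-2h>2m-6>m-n>0.\]
Let $q$ be given by Proposition \ref{back} and fix $s\in\Sph$. By Proposition \ref{forth}(a) and Remark \ref{blurrem},
\begin{equation}\label{Z}
Z(\ze s)=-2\sum_{\ell=1}^\infty\frac{k\hat\ka(\ell)\mu_{p,D}^s(T_\ell)}\ell\ze^\ell=-2\sum_{\ell=1}^\infty\frac{\tau_s(T_\ell)}\ell\ze^\ell\qquad(|\ze|\le1).
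\end{equation}

(a) The last term in \eqref{reflect} is divisible by $\ze^{2d-2h}$. So the left hand side of \eqref{reflect} agrees with $e^{Z(\ze s)}$ up to degree $m-n$ in $\ze$. Taking logarithms and comparing \eqref{cheb} with \eqref{Z}, we get $\sum_jT_\ell(\la_j)=\tau_s(T_\ell)$ for $1\le\ell\le m-n$. For $\ell=0$, both sides equal $d$.

(b) The numbers $\tau_s(T_\ell)$ decay exponentially. The image of $\tau_s$ under $\arccos$ thus has the density $\frac1\pi(d+2\sum_{\ell\ge1}\tau_s(T_\ell)\cos\ell\theta)$ on $[0,\pi]$. Integrating and using \eqref{Z}, we obtain
\[\tau_s([\cos\theta,1])=\frac{d\theta-\im Z(e^{\ii\theta}s)}\pi.\]
Since $Qe^{-Z}$ has positive real part, $|\im\log Q-\im Z|<\frac\pi2$ on $\{N\le1\}$. Together with \eqref{count}, this is (b).
\end{proof}

\section{Exactness for pseudo-moments of bounded degree}

The freedom in the choice of $\nu$ lets us undo the blur on finitely many frequencies, up to a common factor.

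\begin{lem}\label{flat}
Let $K\in\N$, $0<\eta\le\frac12$ and $0\le b\le1-\frac\eta2$. Put $\de:=\sqrt{\eta/(6K^3)}$. Then there is a $\de$-blur $\ka$ with $\hat\ka(\ell)=b$ for $\ell=1,\ldots,K$.
\end{lem}

\begin{proof}
For $1\le\ell\le K$, the number $y_\ell:=e^{\de^2\ell}\cosh(\de\ell)$ satisfies
\[0\le y_\ell-1\le e^{\frac32K^2\de^2}-1\le3K^2\de^2=\frac\eta{2K}.\]
Consider the symmetric Toeplitz matrix of size $K+1$ with first row $(1,by_1,\ldots,by_K)$. Subtract from it the positive semidefinite matrix all of whose entries are $b$. The result has diagonal entries $1-b\ge\frac\eta2$ and off-diagonal entries in $[0,\frac\eta{2K}]$, so it is diagonally dominant. Hence the Toeplitz matrix is positive semidefinite. By the Carath\'eodory--Toeplitz theorem, there is a probability measure $\nu$ on $\T$ with $\hat\nu(\ell)=by_\ell$ for $1\le\ell\le K$. Symmetrizing $\nu$ does not change these real numbers. The resulting $\de$-blur is as required.
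\end{proof}

\begin{thm}\label{exact}
There is an absolute constant $c$ with the following property. Let $K\in\N$ and $0<\eta\le\frac12$, and let $d\in\N$ satisfy
\[d\ge cn\Big(\frac K\eta\Big)^{3/2}\log\frac K\eta.\]
Then for every $D\in\N$ and $p\in\RZ_D$, there is $q\in\RZ_d$ such that
\[\frac1dL_{q,d}(f)=(1-\eta)\frac1DL_{p,D}(f)+\eta\,\Omega(f)\]
for all $f\in\R[x]$ of degree at most $K$.
\end{thm}

\begin{proof}
Take $\de$ and $\ka$ from Lemma \ref{flat} for $b:=(1-\eta)/(1-\frac\eta2)$. Set $m:=\lceil20n\de^{-1}\log(1/\de)\rceil$ and $k:=(1-\frac\eta2)d$. Since $1/\de\ge2K$, we have $m-n\ge K$. For large enough $c$, we have $d\ge4m/\eta$, that is, $d\ge k+2m$. Let $q$ be given by Theorem \ref{power}. For $s\in\Sph$ and $1\le\ell\le K$, part (a) of that theorem says
\[\mu_{q,d}^s(T_\ell)=\frac kd\,b\,\mu_{p,D}^s(T_\ell)=(1-\eta)\mu_{p,D}^s(T_\ell)+\eta\,\omega(T_\ell).\]
The outer terms also agree for $\ell=0$. By Remark \ref{ridge}, this is the claim for $f=T_\ell(s^Tx)$, and these polynomials span the polynomials of degree at most $K$.
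\end{proof}

\begin{rem}
The pencil defining the relaxation in \cite[Definition 3.19]{sch} is linear in the pseudo-moments of degree at most three. So for $K=3$, the pencil of $q$ divided by $d$ is a convex combination of the pencil of $p$ divided by $D$ and a pencil that depends only on $n$.
\end{rem}

The theorem reduces optimization over the pseudo-moments of polynomials of all degrees to a single explicit degree. For $f\in\R[x]$, set
\[M_d(f):=\sup\Big\{\frac1dL_{q,d}(f)\ \Big|\ q\in\RZ_d\Big\}\qquad\text{and}\qquad M(f):=\sup_{d\in\N}M_d(f).\]
These numbers are finite by Remark \ref{ridge}.

\begin{cor}
If $\deg f\le K$ and $\eta$ and $d$ are as in Theorem \ref{exact}, then
\[M_d(f)\le M(f)\le M_d(f)+\frac\eta{1-\eta}\big(M_d(f)-\Omega(f)\big).\]
In particular, there is an algorithm that approximates $M(f)$ to any given accuracy when $f$ has rational coefficients.
\end{cor}

\begin{proof}
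Theorem \ref{exact} gives $(1-\eta)M(f)+\eta\Omega(f)\le M_d(f)$. The set $\RZ_d$ is semialgebraic over the rationals, and $L_{q,d}(f)$ is a polynomial in the coefficients of $q$. So $M_d(f)$ can be computed by quantifier elimination. The gap between the two bounds tends to $0$ with $\eta$.
\end{proof}

By contrast, it follows from \cite{jnvwy} that no algorithm approximates the supremum of the normalized trace of a given noncommutative polynomial over hermitian contractions of all sizes.

\section{Subsampling the eigenvalues}

\subsection{Rigidly convex sets containing the unit ball}

\begin{thm}\label{ball}
There is an absolute constant $c$ such that the following hold for all $d,D\in\N$, $p\in\RZ_D$ and $0<\ep\le\frac12$.
\begin{enumerate}[(a)]
\item If $d\ge cn\ep^{-2}\log(1/\ep)$, then there is $q\in\RZ_d$ with
\[W(\mu_{q,d}^s,\mu_{p,D}^s)\le\ep\qquad\text{for all }s\in\Sph.\]
\item If $d\ge cn\ep^{-3/2}\log(1/\ep)$, then there is $q\in\RZ_d$ with
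\[|\mu_{q,d}^s(f)-\mu_{p,D}^s(f)|\le\ep\]
for all $s\in\Sph$ and all $f\in C^2([-1,1])$ with $|f'|\le1$ and $|f''|\le1$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\de:=\ep/6$ in (a) and $\de:=\sqrt\ep/4$ in (b). Let $m:=\lceil20n\de^{-1}\log(1/\de)\rceil$. For large enough $c$, we have $d\ge12m/\ep$ in both cases. Let $\ka$ be the $\de$-blur for which $\nu$ is the Dirac measure at $0$, and apply Theorem \ref{power} with $k:=d-2m$.

Fix $s\in\Sph$, write $\mu:=\mu_{p,D}^s$, and let $f$ be $1$-Lipschitz. By Theorem \ref{power}(b), we have $W(\mu_{q,d}^s,\frac1d\tau_s)\le\frac2d$. Moreover $W(\frac1d\tau_s,\mu\star\ka)=\frac{2m}dW(\omega,\mu\star\ka)\le\frac{4m}d$. Hence
\[|\mu_{q,d}^s(f)-(\mu\star\ka)(f)|\le\frac{2+4m}d\le\frac\ep2.\]
It remains to show $|(\mu\star\ka)(f)-\mu(f)|\le\frac\ep2$.

Let $\be\in(-\pi,\pi)$ have distribution $\ka$, which has a density. Then $\E\be=0$ and
\[\E\be^2\le\frac{\pi^2}2\E(1-\cos\be)=\frac{\pi^2}2\Big(1-\frac{e^{-\de^2}}{\cosh\de}\Big)\le\frac{3\pi^2}4\de^2\le8\de^2.\]
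In (a), the function $f\circ\cos$ is $1$-Lipschitz, so the difference is at most $\E|\be|\le3\de=\frac\ep2$. In (b), we have $|(f\circ\cos)''|\le2$. By Taylor's formula and $\E\be=0$, the difference is at most $\E\be^2\le\frac\ep2$.
\end{proof}

\begin{rem}
Taking $f(t)=\log(1+yt)$ with $0\le y\le\frac12$ in (b), we see that $e^{-\ep}p^{1/D}\le q^{1/d}\le e^\ep p^{1/D}$ on the ball of radius $\frac12$.
\end{rem}

\subsection{Arbitrary real zero polynomials and hyperbolic polynomials}\label{subs:general}

\begin{thm}\label{general}
There is an absolute constant $c$ with the following property. Let $0<\ep\le\frac12$ and let $d\in\N$ satisfy $d\ge cn^2\ep^{-2}\log(n/\ep)$. For every $D\in\N$ and every real zero polynomial $p\in\R[x]$ of degree at most $D$, there is a real zero polynomial $q\in\R[x]$ of degree at most $d$ with
\begin{equation}\label{rel}
W(\mu_{q,d}^a,\mu_{p,D}^a)\le\ep\|a\|_p\qquad\text{for all }a\in\R^n.
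\end{equation}
\end{thm}

\begin{proof}
If $p=1$, take $q=1$. Otherwise, apply John's theorem \cite{joh} to the norm that the seminorm $\|\cdot\|_p$ induces on the quotient by its kernel. We get a surjective linear map $\Pi\colon\R^n\to\R^{n'}$ with
\[\|a\|_p\le\|\Pi a\|\le\sqrt n\,\|a\|_p\qquad(a\in\R^n).\]
By Remark \ref{seminorm}, $p=p'\circ\Pi$ for a polynomial $p'$ in $n'$ variables. The first inequality says $p'\in\RZ_D$. Theorem \ref{ball}(a) with accuracy $\ep/\sqrt n$ gives a polynomial $q'$, and we set $q:=q'\circ\Pi$. Eigenvalues are homogeneous in $a$, so the left hand side of \eqref{rel} is at most $\ep\|\Pi a\|/\sqrt n\le\ep\|a\|_p$.
\end{proof}

Recall that a real form $F$ is \emph{hyperbolic} in direction $u$ if $F(u)\ne0$ and $F(tu-a)$ has only real roots for each real $a$. These roots are called the eigenvalues of $a$.

\begin{cor}
Let $\ep$ and $d$ be as in Theorem \ref{general}. Let $F$ be a non-constant form in $n+1$ variables that is hyperbolic in direction $u$. Then there is a form $F'$ of degree $d$, hyperbolic in direction $u$, with the following property. For each $a\in\R^{n+1}$, the eigenvalue distributions of $a$ for $F$ and for $F'$ have Wasserstein distance at most $\ep(\la_{\max}-\la_{\min})$, where $\la_{\max}$ and $\la_{\min}$ are the extreme eigenvalues of $a$ for $F$.
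\end{cor}

\begin{proof}
The sum of the eigenvalues is a linear function that does not vanish at $u$. Choose coordinates $(x_0,x)$ in which $u=(1,0)$ and the kernel of this function is $\{x_0=0\}$. Apply Theorem \ref{general} to $p:=F(1,x)/F(u)$ with $D:=\deg F$, and set $F':=x_0^dq(x/x_0)$. The eigenvalues of $(a_0,a)$ for $F$ and $F'$ are those of $a$ for $p$ and $q$, shifted by $a_0$. Since the eigenvalues of $a$ for $p$ sum to zero, $\|a\|_p\le\la_{\max}-\la_{\min}$.
\end{proof}

\begin{cor}\label{pairs}
Let $A$ and $B$ be hermitian matrices of the same, arbitrary size. Let $0<\ep\le\frac12$ and $d\ge c\ep^{-2}\log(1/\ep)$. Then there are symmetric $A',B'\in\R^{d\times d}$ such that, for all $y,z\in\R$, the Wasserstein distance between the eigenvalue distributions of $yA+zB$ and $yA'+zB'$ is at most $\ep$ times the operator norm of $yA+zB$.
\end{cor}

\begin{proof}
Apply Theorem \ref{general} to $\det(I+x_1A+x_2B)$, and then Theorem \ref{hvthm} to $q$.
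\end{proof}

\section{The limits of subsampling}

\subsection{Products of linear polynomials}

Theorem \ref{ball}(b) achieves the error $O((n\log d/d)^{2/3})$. For fixed $n\ge13$, we have $\frac12+\frac2n<\frac23$. The next proposition thus shows that for large $d$, some point configurations are better approximated by a real zero polynomial of degree $d$ than by any $d$ points. Its proof is Welch's bound \cite{wel}.

\begin{pro}\label{lowerlinear}
For each $d\in\N$, there are $D\in\N$ and a product $p\in\RZ_D$ of linear polynomials with the following property. For each $q=\prod_{j=1}^d(1+b_j^Tx)$ with $b_j\in\R^n$, there are $s\in\Sph$ and $f\in C^2(\R)$ with $|f'|\le1$, $|f''|\le1$ and
\[|\mu_{q,d}^s(f)-\mu_{p,D}^s(f)|\ge10^{-3}n^{-2}d^{-\frac12-\frac2n}.\]
\end{pro}

\begin{proof}
Put $M:=\lceil(2d)^{1/n}\rceil\le4d^{1/n}$, $\Lambda:=\{0,\ldots,M-1\}^n$ and $D:=M^n\ge2d$. Let
\[p:=\prod_{z\in\Lambda}\Big(1+\frac{z^Tx}{M\sqrt n}\Big).\]
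The hermitian matrix with entries $\frac1d\sum_j\exp(2\pi\ii\sqrt n\,(z-z')^Tb_j)$ for $z,z'\in\Lambda$ has rank at most $d$ and ones on the diagonal. So the squared moduli of its entries sum to at least $D^2/d$. Hence some entry with $z\ne z'$ has modulus at least $(2d)^{-1/2}$.

For this entry, write $2\pi\sqrt n\,(z-z')=\xi s$ with $s\in\Sph$ and $1\le\xi\le2\pi nM$. Then $|\mu_{q,d}^s(e^{\ii\xi t})|\ge(2d)^{-1/2}$. On the other hand, $\mu_{p,D}^s(e^{\ii\xi t})=0$, being the mean of a non-trivial character of $(\Z/M\Z)^n$. For a suitable $\theta$, the function $f(t):=\xi^{-2}\cos(\xi t+\theta)$ therefore gives an error of at least $(2d)^{-1/2}(8\pi nd^{1/n})^{-2}$.
\end{proof}

\subsection{Determinants}

Let $n=2r$, and let $\Gamma_1,\ldots,\Gamma_n$ be pairwise anticommuting hermitian unitary matrices of size $D:=2^r$. The polynomial
\[p:=\det\Big(I_D+\sum_ix_i\Gamma_i\Big)=(1-x^Tx)^{D/2}\]
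shows that Corollary \ref{pairs} has no analog for $n$ matrices with a size polynomial in $n/\ep$. This rigidity is essentially known \cite{slo,rv}. We include a short proof along the lines of Gowers and Hatami \cite{gh}.

\begin{pro}\label{lowerdet}
Let $p$ be as above and $\ep\le1/(24n^2)$. If $q=\det(I_d+\sum_ix_iA_i)$ with hermitian $A_i\in\C^{d\times d}$ satisfies \eqref{rel}, then $d\ge2^{r-2}$.
\end{pro}

\begin{proof}
Write $\|X\|_1$ for the mean of the singular values of $X$. Test \eqref{rel} with the function $||t|-1|$. This shows that for each $s\in\Sph$, there is a hermitian unitary $U(s)$ with $\|\sum_is_iA_i-U(s)\|_1\le\ep$. Put $U_i:=U(u_i)$. For $i\ne j$, the matrices $Y:=(U_i+U_j)/\sqrt2$ and $U:=U((u_i+u_j)/\sqrt2)$ satisfy $\|Y-U\|_1\le(1+\sqrt2)\ep$. Hence
\[\|U_iU_j+U_jU_i\|_1=2\|Y^2-U^2\|_1\le2(1+\sqrt2)^2\ep\le12\ep.\]

The matrices $\pm\Gamma_{i_1}\dotsm\Gamma_{i_\ell}$ with $i_1<\ldots<i_\ell$ form a group of order $2D^2$. All of its elements except $\pm I_D$ have trace zero. Define a map $F$ on this group by $F(\pm\Gamma_{i_1}\dotsm\Gamma_{i_\ell}):=\pm U_{i_1}\dotsm U_{i_\ell}$. Reordering a product takes at most $n^2$ swaps, so $\|F(g)F(h)-F(gh)\|_1\le12n^2\ep\le\frac12$. Let $X$ be the mean of $F(g)\otimes g$ over the group. Then
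\[\tr(XX^*)=\frac dD\qquad\text{and}\qquad\re\tr(XXX^*)=\frac1D\E_{g,h}\re\tr(F(g)F(h)F(gh)^*)\ge\frac d{2D}.\]
Since $|\tr(XXX^*)|\le\tr(XX^*)^{3/2}$, we get $d/D\ge\frac14$.
\end{proof}

\subsection{Arbitrary real zero polynomials}

We first look at the accuracy. In particular, the next statement shows that some contraction is necessary in Theorem \ref{exact}.

\begin{pro}
\begin{enumerate}[(a)]
\item If $K\ge4$ and the conclusion of Theorem \ref{exact} holds for $p=1$, then $d\ge3(K-1)/(8\eta)$.
\item If \eqref{rel} holds for $p=1+x_1$ and $D=2d$, then $d\ge1/(2\ep)$.
\end{enumerate}
\end{pro}

\begin{proof}
(a) Let $\mu:=\mu_{q,d}^{u_1}$. Then $\mu(t^2f)=\eta\,\omega(t^2f)$ whenever $\deg f\le K-2$. Since $\omega(t^4)=\frac34\omega(t^2)$, some eigenvalue $\la=\cos\al$ has $\la^2\ge\frac34$. Let $\mathcal F$ be the Fej\'er kernel of degree $K-2$, which is nonnegative, has mean $1$ and satisfies $\mathcal F(0)=K-1$. Define the polynomial $f$ by $f(\cos\theta)=\mathcal F(\theta-\al)+\mathcal F(\theta+\al)$. Then
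\[\frac{3(K-1)}{4d}\le\mu(t^2f)\le\eta\,\omega(f)=2\eta.\]

(b) For $0<t<1$, we have $\mu_{p,D}^{u_1}([t,\infty))=\frac1{2d}$, whereas $\mu_{q,d}^{u_1}([t,\infty))\in\frac1d\Z$.
\end{proof}

Finally, the degree in Theorem \ref{general} has to grow with $n$. We use Lindeberg's exchange argument.

\begin{pro}
Let $p=\prod_{i=1}^n(1+x_i)$, $D=n$ and $\ep=\frac1{50}$. If a real zero polynomial $q$ of degree at most $d$ satisfies \eqref{rel}, then $d\ge n^{1/3}/9$.
\end{pro}

\begin{proof}
Here $\mu_{p,D}^a=\frac1n\sum_i\de_{a_i}$ and $\|a\|_p=\max_i|a_i|$. The sum $S(a)$ of the squares of the eigenvalues of $a$ for $q$ is a quadratic form by Remark \ref{ridge}. Testing \eqref{rel} with $|t|$ gives $S(a)\le(2d)^2$ for $a\in\{\pm1\}^n$. Averaging over these $a$ yields $\sum_iS(u_i)\le4d^2$. So the set $I$ of indices $i$ with $S(u_i)\le8d^2/n$ has at least $n/2$ elements.

Put $\Psi(a):=\mu_{q,d}^a(\cos\pi t)$. For $a\in\R^n$ and $i\in I$, Theorem \ref{hvthm} gives symmetric matrices $A$ and $B$ with $\Psi(a+yu_i)=\frac1d\re\tr e^{\ii\pi(A+yB)}$ and $\tr B^2=S(u_i)$. By Duhamel's formula and H\"older's inequality for Schatten norms,
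\[\Big|\frac{\partial^4}{\partial y^4}\Psi(a+yu_i)\Big|\le\frac{\pi^4}d\tr B^4\le\frac{\pi^4}dS(u_i)^2\le\frac{64\pi^4d^3}{n^2}.\]

Let $\xi$ and $\xi'$ be independent random vectors with independent coordinates that vanish outside $I$. For $i\in I$, let $\xi_i$ be uniform on $\{\pm\frac12\}$, and let $\xi_i'$ take the values $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$. The first three moments of $\xi_i$ and $\xi_i'$ agree, and their fourth moments add up to $\frac5{16}$. Exchanging one coordinate at a time and using Taylor's formula, we get
\[|\E\Psi(\xi')-\E\Psi(\xi)|\le n\cdot\frac5{16\cdot24}\cdot\frac{64\pi^4d^3}{n^2}\le\frac{82d^3}n.\]
On the other hand, \eqref{rel} gives $|\Psi(a)-\frac1n\sum_i\cos\pi a_i|\le\pi\ep$ on $[-1,1]^n$. For $i\in I$, we have $\E\cos\pi\xi_i=0$ and $\E\cos\pi\xi_i'=\frac12$. So the left hand side is at least $\frac14-2\pi\ep>0.12$. Hence $d^3\ge n/729$.
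\end{proof}

\subsection{What remains open}

Our upper and lower bounds are both polynomial, but their exponents differ.

\begin{problem}
Can the exponent $3/2$ in Theorem \ref{exact} be lowered to $1$? Is the factor $n$ needed there?
\end{problem}

A genuine sample of linear factors has two further virtues. It approximates distribution functions uniformly, and it defines a relaxation of the original polyhedron. Our polynomial $q$ has the first property only after blurring, and $C(q)$ is only known to contain an ellipsoid inscribed in $C(p)$.

\begin{problem}
Does Theorem \ref{general} hold, with a degree polynomial in $n/\ep$, if one also requires $C(p)\subseteq C(q)$? Does it hold if \eqref{rel} is replaced by the requirement that the distribution functions of $\mu_{q,d}^a$ and $\mu_{p,D}^a$ differ everywhere by at most $\ep$?
\end{problem}

\end{document}
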